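\documentclass[onecolumn,draftcls,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dep}{dep}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ups}{\upsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\blacksquare$\par\medskip}

\title{Stochastic Optimization with Arbitrarily Many Expectation Constraints: Near-Optimal Rates and the Price of a Single Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
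\maketitle

\begin{abstract}
With a fixed number of expectation constraints, convex stochastic programs can be solved with zero expected violation at the unconstrained rate $T^{-1/2}$, where $T$ is the number of samples. This paper determines what happens when the number of constraints and the dimension are both arbitrarily large. We consider convex Lipschitz functions on a bounded Euclidean domain with a known Slater margin. The family of constraints is restricted only at single points: at any fixed point, $n$ samples must estimate all the constraint values to accuracy $\nu/\sqrt n$. We give an algorithm with zero expected violation and optimality gap $\tilde\cO((1+\nu)T^{-1/2})$, with no further dependence on the dimension or on the number of constraints. Solving the program therefore takes about as many samples as solving an unconstrained problem and checking the feasibility of one point.

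The algorithm evaluates each sample at many points, and we prove that this is necessary in the black-box model. For methods that query each sample a bounded number of times, as stochastic approximation does, the optimal worst-case rate over this class is $T^{-1/4}$ for nonsmooth problems and $T^{-2/5}$ for smooth ones, up to logarithmic factors. These rates follow from upper and lower bounds showing that the oracle complexity is the \emph{product} of the cost of a feasibility check and the iteration complexity of deterministic convex optimization. The hard instances have polynomial dimension and exponentially many constraints.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the problem
\begin{align}\label{prob}
F^\star=\min_{x\in\cX}\ & F(x):=\E[f(x,\theta)]\\
\text{s.t. }\ & H_i(x):=\E[h_i(x,\theta)]\le 0,\qquad i=1,\dots,N,\nonumber
\end{align}
where $\cX\subset\Rn^d$ is compact and convex, and $f$ and $h_i$ are convex in $x$. The functions and the law of $\theta$ are unknown. An oracle holds independent samples $\theta_1,\dots,\theta_T$, which the algorithm does not see. Given $x\in\cX$ and a label $a\le T$, it returns
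\begin{align}\label{oracle}
\nabla f(x,\theta_a),\qquad \big(h_i(x,\theta_a),\nabla h_i(x,\theta_a)\big)_{i=1}^N ,
\end{align}
where $\nabla$ is a subgradient in $x$. We count both the number $T$ of samples and the number $Q$ of oracle calls. A \emph{single-pass} method uses every label once, so that $Q=T$.

Akhtar, Bedi, and Rajawat \cite{abr} showed that a single-pass method, the conservative stochastic optimization algorithm (CSOA), attains zero average violation and an optimality gap of order $T^{-1/2}$. In terms of $T$, expectation constraints thus cost nothing. The constant in their bound, however, grows as $\sqrt N$. In many applications $N$ is enormous: there may be a constraint for every subgroup of a population, or for every weighting of several criteria. Such families are often easy to check at any \emph{given} point. Writing $\hat H_i$ for the mean of $h_i$ over $n$ samples, we measure the difficulty of that check by
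\begin{align}\label{Delta}
\Delta(n):=\sup_{x\in\cX}\ \E\max_{i\le N}\big[\hat H_i(x)-H_i(x)\big]_+ .
\end{align}
Note that the supremum over $x$ is outside the expectation. The check $\max_i\hat H_i(x)$ estimates $\max_iH_i(x)$ with mean absolute error at most $2\Delta(n)$. In the examples of Sec.~\ref{sec:app}, $\Delta(n)\le\nu/\sqrt n$ with $\nu$ independent of $N$ and $d$. We ask whether constraints that are cheap to check are also cheap to optimize over.

\subsection{Background}
\textbf{Primal-dual methods} maintain one multiplier per constraint. Euclidean dual updates give the rate $T^{-1/2}$ with a polynomial factor in $N$ \cite{ynw,abr}. An entropic dual update reduces this factor to $\sqrt{\log N}$ for bounded noise \cite{njls}. Feasibility can be enforced by tightening the constraints \cite{mjy,abr} or by a level-set scheme \cite{lnsy}. Infinitely many constraints can be treated when they are concave in a continuous index \cite{yly}. All these guarantees use the size or the geometry of the index set, and \eqref{Delta} controls neither.

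\textbf{Switching methods} estimate the constraints at the current iterate from a fresh mini-batch, and then step along the objective or along a violated constraint \cite{lz,bn,safeef}. For accuracy $\epsilon$ they take about $\epsilon^{-2}$ steps with batches of size about $\epsilon^{-2}$, which corresponds to the rate $T^{-1/4}$. For small $N$ this is wasteful, as the primal-dual rates show. Variance-reduced tracking of a single constraint value has also been studied \cite{luo}.

\textbf{Sample average approximation} replaces the expectations by empirical means \cite{wa,sdr}. Its standard analysis moves the supremum over $x$ in \eqref{Delta} inside the expectation, which costs a factor of order $\sqrt d$. Dimension dependence is unavoidable for uniform convergence, even without constraints \cite{ssss,feldman}.

The closest earlier algorithm to ours is that of Bassily, Guzm\'an, and Menart \cite{bgm}. They obtain the rate $\tilde\cO(T^{-1/2})$ for stochastic saddle point problems by solving a sequence of regularized empirical problems. Their analysis regularizes both players and uses the stability of the empirical saddle point, so it needs a Lipschitz bound in a Euclidean dual variable. Under \eqref{Delta} there is no such dual geometry.

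\begin{table}[t]\centering
\begin{tabular}{|l|c|c|c|}\hline
Method & Calls per sample & Bound depends on & Optimality gap\\\hline
CSOA \cite{abr} & one & $N$ & $\cO(\sqrt{N/T})$\\
Entropic dual update \cite{njls} & one & $N$ & $\cO(\sqrt{\log N/T})$\\
Uniform convergence \cite{wa,sdr} & many & $d,\ N$ & $\tilde\cO(\sqrt{(d+\log N)/T})$\\\hline
This paper & many & $\nu$ & $\tilde\Theta(T^{-1/2})$\\
This paper, nonsmooth & at most $\kappa$ & $\nu$ & $\tilde\Theta(T^{-1/2}+(\kappa T)^{-1/4})$\\
This paper, smooth & $\cO(1)$ & $\nu$ & $\tilde\Theta(T^{-2/5})$\\\hline
\end{tabular}
\caption{Rates after $T$ samples, for fixed Lipschitz, smoothness, noise, diameter, and Slater constants. In the last three rows $\nu$ is fixed, the worst case is over all $d$ and $N$, and tildes hide powers of $\log T$.}\label{table}
\end{table}

\subsection{Contributions}
Let $G$ be the Lipschitz constant, $D$ the diameter, and $\sigma$ the Slater margin. Let $L$ be the smoothness constant, with $L=\infty$ for nonsmooth problems. For a tolerance $\ups>0$, define
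\begin{align}\label{LamM}
\Lambda:=1+\frac{4GD}{\sigma},\qquad
\cM(\ups):=\min\Big\{\frac{G^2D^2}{\ups^2},\ 1+\sqrt{\frac{LD^2}{\ups}}\Big\}.
\end{align}
The quantity $\cM(\ups)$ is the classical iteration complexity of deterministic convex minimization \cite{ny}. Suppose that $\Delta(n)\le\nu/\sqrt n$. For $\nu\ge GD$, $\sigma\le GD/12$, and $\ups\le\sigma/256$, we show that zero expected violation together with an expected gap of $\Lambda\ups$ requires, and is achieved with,
\begin{align}\label{law}
T\approx\frac{\nu^2}{\ups^2}\ \text{ samples}\qquad\text{and}\qquad Q\approx\frac{\nu^2}{\ups^2}\,\cM(\ups)\ \text{ oracle calls},
\end{align}
up to absolute constants and powers of $\log(GD/\ups)$. Table~\ref{table} lists the resulting rates. The two directions of \eqref{law} are our main contributions.
\begin{itemize}
\item We propose a localized conservative algorithm, \textbf{L-CSOA}, that meets both bounds at once (Theorem~\ref{thm:upper}). With bounded noise, its output satisfies all $N$ constraints with high probability (Corollary~\ref{cor:hp}). The key step is a growth inequality that holds uniformly over $\cX$, although it uses concentration at one point only.
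\item We prove the lower bounds for all randomized algorithms (Theorem~\ref{thm:lower}). Without constraints, the statistical and optimization costs add, and a single pass is optimal \cite{lan12}. Here they multiply. Consequently, no method that queries each sample a bounded number of times attains $T^{-1/2}$ over this class. This covers CSOA and its Frank--Wolfe variant \cite{abr}, with any tuning and any variance reduction that keeps the number of calls per sample bounded. It also shows that the exponent $1/4$ of switching methods cannot be improved for nonsmooth problems.
\end{itemize}
For small $N$ our upper bound does not improve on the rate of \cite{abr}, which has no logarithmic factor and needs only second moments of the gradients.

\section{Algorithm Development}\label{sec:alg}
As in \cite{mjy,abr}, we tighten the constraints by $\ups$. We then use an exact penalty in place of dual variables. With $H:=\max_{1\le i\le N}H_i$, let
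\begin{align}\label{Phi}
\Phi(x):=\frac{F(x)}{\Lambda}+[H(x)+\ups]_+=\max_{0\le j\le N}\E[\phi_j(x,\theta)],\qquad \Phi^\star:=\min_{\cX}\Phi,
\end{align}
where $\phi_0:=f/\Lambda$ and $\phi_i:=f/\Lambda+h_i+\ups$. A \emph{batch} is a set of $n$ samples. Hats denote batch means, and $\hat\Phi:=\max_j\hat\phi_j$. Evaluating a batch at one point takes $n$ oracle calls.

\subsection{Localized Conservative Stochastic Optimization (L-CSOA)}
A minimizer of $\hat\Phi$ depends on the batch, so \eqref{Delta} says nothing about its true constraint values. We will show that after regularization it is nevertheless close in \emph{distance} to the true regularized minimizer. Algorithm~\ref{alg} turns this into a bound on $\Phi$ by adding quadratic terms of doubling weight. This outer loop is the recursive regularization of Allen-Zhu \cite{az}, also used in \cite{bgm}. Related schemes convert distance guarantees into value guarantees in \cite{ddxz,fkt}.

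\begin{algorithm}[t]
\caption{L-CSOA}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\cX$, tolerance $\ups$, batch size $n$, inner length $M$, reuse limit $\kappa$.
\State Set $S=1+\lceil\log_2(32G^2D^2/\ups^2)\rceil$ and $R_0=0$.
\For{$s=1$ \textbf{to} $S$}
\State Set $\lambda_s=2^{s-1}\ups/(4D^2)$ and $R_s(x)=R_{s-1}(x)+\frac{\lambda_s}{2}\norm{x-x_{s-1}}^2$.
\State Run $M$ steps of routine \eqref{sub} or \eqref{acc} with $R=R_s$ and $y_0=x_{s-1}$,
\Statex \hspace{3em} drawing a new batch at steps $1,\kappa+1,2\kappa+1,\dots$. Call the result $x_s$.
\EndFor
\State \textbf{Output:} $\hat x=x_S$.
\end{algorithmic}
\end{algorithm}

\subsection{Inner Routines}
Let $\hat\phi_{t,j}$ and $\hat\Phi_t$ refer to the batch in use at step $t$. The \emph{subgradient routine} picks an index $j$ maximizing $\hat\phi_{t,j}(y_{t-1})$, sets $g_t=\nabla\hat\phi_{t,j}(y_{t-1})$, and updates
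\begin{align}\label{sub}
y_t=\argmin_{y\in\cX}\Big\{\ip{g_t,y}+R(y)+\frac{1}{2\eta}\norm{y-y_{t-1}}^2\Big\},\qquad \eta=\frac{D}{4G\sqrt M}.
\end{align}
It returns the average of $y_1,\dots,y_M$. Since $R$ is an isotropic quadratic, each step needs one projection onto $\cX$ and one most violated empirical constraint.

For smooth problems we also use an \emph{accelerated routine}, a form of Nesterov's method for minimax problems \cite{nesterov}. With $w_0=y_0$ and $\gamma_t=2/(t+1)$, it computes
\begin{align}\label{acc}
u_t&=(1-\gamma_t)y_{t-1}+\gamma_tw_{t-1},\nonumber\\
m_t(w)&=\max_{j}\big\{\hat\phi_{t,j}(u_t)+\ip{\nabla\hat\phi_{t,j}(u_t),w-u_t}\big\},\nonumber\\
w_t&=\argmin_{w\in\cX}\big\{t\,(m_t(w)+R(w))+2L\norm{w-w_{t-1}}^2\big\},\\
y_t&=(1-\gamma_t)y_{t-1}+\gamma_tw_t,\nonumber
\end{align}
and returns $y_M$. Its subproblem has $N+1$ affine pieces, but needs no further oracle calls. The value of $f$ is common to all pieces, so neither routine has to know it.

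\section{Convergence Analysis}\label{sec:conv}
We work under the following assumptions. All the constants in them are known to the algorithm.

\begin{assumption}\label{a:lip}\normalfont(\emph{Convexity and Lipschitz continuity}) The set $\cX$ is compact and convex, with Euclidean diameter at most $D$. For every $\theta$, the functions $f(\cdot,\theta)$ and $h_i(\cdot,\theta)$ are convex and $G$-Lipschitz on a fixed open convex set containing $\cX$. They are integrable in $\theta$.
\end{assumption}
\begin{assumption}\label{a:slater}\normalfont(\emph{Slater margin}) Some $\tilde x\in\cX$, not necessarily known, satisfies $H(\tilde x)\le-\sigma<0$.
\end{assumption}
\begin{assumption}\label{a:check}\normalfont(\emph{Pointwise checkability}) $\Delta(n)\le\nu/\sqrt n$ for all $n\ge1$.
\end{assumption}
\begin{assumption}\label{a:smooth}\normalfont(\emph{Smoothness}) For every $\theta$, the gradients of $f(\cdot,\theta)$ and $h_i(\cdot,\theta)$ are $L$-Lipschitz. The value $L=\infty$ is allowed and imposes no condition.
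\end{assumption}

Since $\Lambda\ge1$, every $\phi_j$ is $2G$-Lipschitz and $2L$-smooth. The first lemma is a standard exact penalty bound.

\begin{lemma}\label{lem:pen}
If $\ups\le\sigma/2$, then for every $x\in\cX$,
\begin{align*}
H(x)\le2(\Phi(x)-\Phi^\star)-\ups,\qquad F(x)-F^\star\le\Lambda(\Phi(x)-\Phi^\star)+\Lambda\ups/4 .
\end{align*}
\end{lemma}
\begin{pf}
Let $F_\ups^\star$ be the minimum of $F$ over $\{x\in\cX:H(x)\le-\ups\}$. Mixing a solution of \eqref{prob} with $\tilde x$, with weight $\ups/\sigma$ on $\tilde x$, gives $F^\star_\ups\le F^\star+GD\ups/\sigma\le F^\star+\Lambda\ups/4$.

Given $x$, put $v=[H(x)+\ups]_+$ and $a=v/(v+\sigma/2)$. At the point $(1-a)x+a\tilde x$ we have $H+\ups\le(1-a)v-a\sigma/2=0$. Hence $F_\ups^\star\le F(x)+aGD\le F(x)+\Lambda v/2$, that is, $\Phi(x)\ge F_\ups^\star/\Lambda+v/2$. Equality holds at a solution of the tightened problem, so $\Phi^\star=F_\ups^\star/\Lambda$. This proves the first claim. The second follows from $F\le\Lambda\Phi$.
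\end{pf}

\subsection{Convergence Rate of L-CSOA}
Let $z_s$ minimize $\Phi+R_s$ over $\cX$, and define the stage error
$e_s:=\frac{\lambda_s}{2}\norm{x_s-z_s}^2$.

\begin{lemma}\label{lem:loc}
The output of Algorithm~\ref{alg} satisfies $\Phi(\hat x)-\Phi^\star\le\ups/4+2\sum_{s=1}^Se_s$.
\end{lemma}
\begin{pf}
Let $p_s=(\Phi+R_s)(z_s)$. Comparison with a minimizer of $\Phi$ gives $p_1\le\Phi^\star+\lambda_1D^2/2=\Phi^\star+\ups/8$. Since $\lambda_{s+1}=2\lambda_s$, we also have $p_{s+1}\le(\Phi+R_{s+1})(z_s)=p_s+2e_s$. Finally, $R_S\ge0$ and Young's inequality give
\begin{align*}
\Phi(x_S)\le p_S+2G\norm{x_S-z_S}\le p_S+2e_S+G^2/\lambda_S .
\end{align*}
The choice of $S$ makes the last term at most $\ups/8$. Adding the inequalities proves the claim.
\end{pf}

To bound $e_s$, fix a stage and condition on all earlier stages. Then $R=R_s$ and $z=z_s$ are deterministic, $R$ is strongly convex with modulus $\lambda=\lambda_s$, and the batches of the stage consist of fresh samples. For a probability vector $\mu$ on $\{0,\dots,N\}$, write $\phi_\mu=\sum_j\mu_j\phi_j$ and $\Phi_\mu=\E\phi_\mu$. Let
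\begin{align*}
\omega(n):=\Delta(n)+2GD/\sqrt n .
\end{align*}
The next lemma takes the place of uniform convergence.

\begin{lemma}\label{lem:growth}
There is a deterministic probability vector $\mu$ such that
\begin{align}\label{popgrowth}
\Phi_\mu(x)+R(x)\ge\Phi(z)+R(z)+\tfrac\lambda2\norm{x-z}^2\qquad\text{for all }x\in\cX .
\end{align}
Moreover, each batch satisfies $\E\hat\Phi(z)\le\Phi(z)+\Delta(n)$, and it determines a random variable $W$ with $\E W\le\omega(n)$ such that, simultaneously for all $x\in\cX$,
\begin{align}\label{empgrowth}
\hat\Phi(x)+R(x)\ \ge\ \hat\phi_\mu(x)+R(x)\ \ge\ \hat\Phi(z)+R(z)+\tfrac\lambda2\norm{x-z}^2-W .
\end{align}
\end{lemma}
\begin{pf}
By the minimax theorem, some $\mu$ satisfies $\min_\cX(\Phi_\mu+R)=\min_\cX(\Phi+R)$. Since $\Phi_\mu\le\Phi$, the point $z$ minimizes $\Phi_\mu+R$, and $\Phi_\mu(z)=\Phi(z)$. Strong convexity now gives \eqref{popgrowth}.

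By optimality, there is $\bar g\in\partial\Phi_\mu(z)$ with $\ip{\bar g+\nabla R(z),x-z}\ge0$ on $\cX$. At an interior point of the domain, the subdifferential of an expectation of convex functions consists of the expectations of measurable subgradient selections \cite[Ch.~7]{sdr}. Thus $\bar g=\E g(\theta)$ for some $g(\theta)\in\partial\phi_\mu(z,\theta)$, and $\norm{g(\theta)}\le2G$. Let $\hat g$ be the batch mean of $g(\theta)$. For every $x\in\cX$,
\begin{align*}
\hat\phi_\mu(x)+R(x)&\ge\hat\phi_\mu(z)+R(z)+\ip{\hat g+\nabla R(z),x-z}+\tfrac\lambda2\norm{x-z}^2\\
&\ge\hat\phi_\mu(z)+R(z)-D\norm{\hat g-\bar g}+\tfrac\lambda2\norm{x-z}^2 .
\end{align*}
This is \eqref{empgrowth} with
\begin{align}\label{W}
W:=\hat\Phi(z)-\hat\phi_\mu(z)+D\norm{\hat g-\bar g}.
\end{align}
From \eqref{Phi},
$\hat\Phi(z)\le\Phi(z)+(\hat F(z)-F(z))/\Lambda+\max_i[\hat H_i(z)-H_i(z)]_+$.
Since $z$ is deterministic, it follows that $\E\hat\Phi(z)\le\Phi(z)+\Delta(n)$. Together with $\E\hat\phi_\mu(z)=\Phi(z)$ and $\E\norm{\hat g-\bar g}\le2G/\sqrt n$, this gives $\E W\le\omega(n)$.
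\end{pf}

The full family of constraints enters only at $z$. Everywhere else, the maximum is bounded below by the single mixture $\phi_\mu$, which the algorithm never has to find. A subgradient selection at the population minimizer is used for unconstrained empirical minimization in \cite{cly}.

\begin{lemma}\label{lem:inner}
Let $W_t$ be the variable \eqref{W} for the batch in use at step $t$.
\begin{enumerate}
\item[(a)] For the subgradient routine with any $\kappa$, we have $e_s\le4GD/\sqrt M+\frac1M\sum_{t=1}^MW_t$.
\item[(b)] For the accelerated routine with $\kappa=M$, we have $e_s\le4LD^2/M^2+W_1$.
\item[(c)] For the accelerated routine with $\kappa=1$, we have $\E e_s\le4LD^2/M^2+\omega(n)$.
\end{enumerate}
\end{lemma}
\begin{pf}
\textit{Subgradient routine.} The function $\hat\Phi_t$ is $2G$-Lipschitz and $g_t\in\partial\hat\Phi_t(y_{t-1})$. Therefore
\begin{align*}
\hat\Phi_t(y_t)-\hat\Phi_t(z)\le\ip{g_t,y_t-z}+4G\norm{y_t-y_{t-1}} .
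\end{align*}
Optimality in \eqref{sub} gives
\begin{align*}
\ip{g_t,y_t-z}+R(y_t)-R(z)\le\frac{\norm{y_{t-1}-z}^2-\norm{y_t-z}^2-\norm{y_t-y_{t-1}}^2}{2\eta}.
\end{align*}
Add these inequalities and use $4Gr-r^2/(2\eta)\le8\eta G^2$. Then apply \eqref{empgrowth} at $x=y_t$. This is valid even though $y_t$ depends on the batch, and it yields
\begin{align*}
\tfrac\lambda2\norm{y_t-z}^2\le W_t+8\eta G^2+\frac{\norm{y_{t-1}-z}^2-\norm{y_t-z}^2}{2\eta}.
\end{align*}
Averaging over $t$ and using the convexity of the squared norm proves (a).

\textit{Accelerated routine.} Let $A_t=t(t+1)/2$, so that $A_t(1-\gamma_t)=A_{t-1}$, $A_t\gamma_t=t$, and $A_t\gamma_t^2\le2$. Let $\psi$ be any convex $2L$-smooth function, and let $\ell_t$ be its linearization at $u_t$. Since $y_t-u_t=\gamma_t(w_t-w_{t-1})$, smoothness and convexity give
\begin{align*}
A_t(\psi+R)(y_t)\le A_{t-1}(\psi+R)(y_{t-1})+t(\ell_t+R)(w_t)+2L\norm{w_t-w_{t-1}}^2 .
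\end{align*}
Optimality of $w_t$ and the bound $m_t\le\hat\Phi_t$ give
\begin{align*}
t(m_t+R)(w_t)+2L\norm{w_t-w_{t-1}}^2\le t(\hat\Phi_t+R)(z)+2L\big(\norm{w_{t-1}-z}^2-\norm{w_t-z}^2\big).
\end{align*}
Summing both inequalities over $t$, we obtain
\begin{align}\label{accbound}
(\psi+R)(y_M)\le R(z)+\frac{4LD^2}{M^2}+\sum_{t=1}^M\frac{t}{A_M}\Big(\hat\Phi_t(z)+\ell_t(w_t)-m_t(w_t)\Big).
\end{align}
For (b) there is only one batch, and we take $\psi=\hat\phi_\mu$. Then $\ell_t\le m_t$, so \eqref{accbound} and \eqref{empgrowth} prove the claim.

For (c), take $\psi=\Phi_\mu$. The model $m_t$ dominates the linearization of $\hat\phi_{t,\mu}$ at $u_t$, so
\begin{align*}
\ell_t(w_t)-m_t(w_t)\le\Phi_\mu(u_t)-\hat\phi_{t,\mu}(u_t)+D\big\|\nabla\Phi_\mu(u_t)-\nabla\hat\phi_{t,\mu}(u_t)\big\| .
\end{align*}
The batch of step $t$ is independent of $u_t$, so the right side has mean at most $2GD/\sqrt n$. Take expectations in \eqref{accbound}, and use $\E\hat\Phi_t(z)\le\Phi(z)+\Delta(n)$ and \eqref{popgrowth}.
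\end{pf}

\begin{thm}\label{thm:upper}
Let Assumptions \ref{a:lip}--\ref{a:smooth} hold, let $0<\ups\le\min\{\sigma/2,GD\}$, and set $n=\lceil(16S(\nu+2GD)/\ups)^2\rceil$. Run L-CSOA with either
\begin{enumerate}
\item[(i)] the subgradient routine, $M=\lceil(64SGD/\ups)^2\rceil$, and any $\kappa\ge1$; or
\item[(ii)] if $L<\infty$, the accelerated routine, $M=1+\lfloor8\sqrt{SLD^2/\ups}\rfloor$, and $\kappa\in\{1,M\}$.
\end{enumerate}
Then
\begin{align}\label{guarantee}
\E\Big[\max_{i\le N}H_i(\hat x)\Big]\le0\qquad\text{and}\qquad\E F(\hat x)-F^\star\le\Lambda\ups .
\end{align}
The algorithm uses $T=Sn\lceil M/\kappa\rceil$ samples and $Q=SnM$ calls, and it queries each sample at most $\kappa$ times. In particular, the routine with the smaller $M$, run with $\kappa=M$, has
\begin{align*}
T=\cO\Big(S^3\,\frac{(\nu+GD)^2}{\ups^2}\Big),\qquad Q=\cO\Big(S^5\,\frac{(\nu+GD)^2}{\ups^2}\,\cM(\ups)\Big),
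\end{align*}
where $S=\cO(\log(2GD/\ups))$ and the constants are absolute.
\end{thm}
\begin{pf}
The choice of $n$ gives $\omega(n)\le\ups/(16S)$. The choice of $M$ makes the first term in each bound of Lemma~\ref{lem:inner} at most $\ups/(16S)$. Hence $\E e_s\le\ups/(8S)$ in every stage, and Lemma~\ref{lem:loc} gives $\E\Phi(\hat x)-\Phi^\star\le\ups/2$. Lemma~\ref{lem:pen} then yields \eqref{guarantee}. The counts follow from the description of the algorithm.
\end{pf}

Assumption~\ref{a:check} was used only to choose $n$. Without it, \eqref{guarantee} holds for any $n$ with $\omega(n)\le\ups/(16S)$. When the noise is bounded, we also obtain a feasible point with high probability.

\begin{corollary}\label{cor:hp}
In the setting of Theorem~\ref{thm:upper}, suppose that each $h_i(x,\cdot)$ takes values in an interval of length $B$. For $\delta\in(0,1)$, use $\kappa=M$ and
\begin{align*}
n\ge\big(16S/\ups\big)^2\Big(\nu+2GD+(B+2GD)\sqrt{2\log(S/\delta)}\Big)^2 .
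\end{align*}
Then, with probability at least $1-\delta$, the point $\hat x$ satisfies all $N$ constraints and $F(\hat x)-F^\star\le\Lambda\ups$.
\end{corollary}
\begin{pf}
The values of $f$ cancel in \eqref{W}, so replacing one sample changes $W$ by at most $(2B+4GD)/n$. By McDiarmid's inequality, each stage has
$W\le\omega(n)+(B+2GD)\sqrt{2\log(S/\delta)/n}\le\ups/(16S)$
with conditional probability at least $1-\delta/S$. When this holds in all stages, parts (a) and (b) of Lemma~\ref{lem:inner} give $e_s\le\ups/(8S)$ for every $s$. Lemmas \ref{lem:loc} and \ref{lem:pen} complete the proof.
\end{pf}

\subsection{Lower Bounds}
We now allow any randomized algorithm that accesses the problem through \eqref{oracle}. It may choose points and labels adaptively, and its memory and computation are unlimited. We say that it is \emph{$\ups$-accurate} on an instance if its output $\hat x\in\cX$ satisfies
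\begin{align}\label{accurate}
\max_{i\le N}\E H_i(\hat x)\le\ups\qquad\text{and}\qquad\E F(\hat x)-F^\star\le\Lambda\ups .
\end{align}
This is weaker than \eqref{guarantee}.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $G,D>0$, $L\in[0,\infty]$, $\nu\ge GD$, $0<\sigma\le GD/12$, and $0<\ups\le\sigma/256$. Suppose that an algorithm uses at most $T$ samples and $Q$ calls, and is $\ups$-accurate on every instance satisfying Assumptions \ref{a:lip}--\ref{a:smooth}. Then
\begin{align*}
T\ge c\,\frac{\nu^2}{\ups^2}\qquad\text{and}\qquad Q\ge c\,\frac{\nu^2}{\ups^2}\,\cM(\ups).
\end{align*}
The conclusion already follows from instances in which $d$ and $\log N$ are polynomial in $\nu/\ups$.
\end{thm}

The proof is in Appendix~\ref{app:lower}. It starts from Nemirovski's maximum of affine functions \cite{nem94}, whose roughly $\cM(\ups)$ directions must be found one after another, and smooths it locally as in \cite{gn}. Using noise to slow the progress along such a chain is an idea of \cite{arjevani}.

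The new element is that each direction is hidden among exponentially many decoy constraints. Identifying it takes about $\nu^2/\ups^2$ calls. Until then, the oracle reveals nothing about the noise in later levels, so this cost is paid again at every level. On the other hand, all constraints descending from a decoy are copies of that decoy. The cost of checking a point therefore depends on the number of levels only through its logarithm.

\begin{corollary}\label{cor:rates}
Fix $G$, $D$, $\sigma$, and $\nu$ as in Theorem~\ref{thm:lower}. Consider algorithms that use $T$ samples and ensure $\max_i\E H_i(\hat x)\le0$ on every instance satisfying Assumptions \ref{a:lip}--\ref{a:smooth}. For large $T$, their smallest worst-case expected gap is, up to constants and powers of $\log T$,
\begin{enumerate}
\item[(a)] $T^{-1/2}$, if samples may be reused without limit;
\item[(b)] $T^{-1/2}+(\kappa T)^{-1/4}$, if $L=\infty$ and each sample is queried at most $\kappa$ times, uniformly in $\kappa\ge1$;
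\item[(c)] $T^{-2/5}$, if $0<L<\infty$ is fixed and each sample is queried a bounded number of times.
\end{enumerate}
\end{corollary}
\begin{pf}
For the lower bounds, solve the inequalities of Theorem~\ref{thm:lower} for $\ups$, using $Q\le\kappa T$ in (b) and (c). As $\ups\to0$, the quantity $\cM(\ups)$ is of order $\ups^{-2}$ in (b) and $\ups^{-1/2}$ in (c). For the upper bounds, apply Theorem~\ref{thm:upper}, using (i) with $\kappa=M$ for (a), (i) with the given $\kappa$ for (b), and (ii) with $\kappa=1$ for (c).
\end{pf}

\begin{remark}\normalfont
Some condition on $\Delta$ is needed for every family of constraints, not only for the hard instances above. The next proposition shows that if a family can be optimized over for all right-hand sides and all distributions, then it can be checked by empirical means. One should think of $\psi_i$ as $h_i(x,\cdot)$ at a fixed $x$.
\end{remark}

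\begin{proposition}\label{prop:nec}
Let $\psi_1,\dots,\psi_N$ be functions of $\theta$ with values in $[0,1]$. For $b\in[0,1]^N$, consider minimizing $r\in[0,2]$ subject to $\E\psi_i-b_i\le r$ for all $i$. Suppose that for each $b$ some algorithm with $T$ samples has zero expected violation and expected gap at most $\epsilon$ under every law of $\theta$. Then, under every law and for every $n$,
\begin{align*}
\E\max_i\big[\hat\psi_i-\E\psi_i\big]_+\le\epsilon+T^2/n .
\end{align*}
\end{proposition}
\begin{pf}
Fix a law $P$ and take $b_i=\E_P\psi_i$. Under $P$ the optimal value is zero, so the output has mean at most $\epsilon$. Under the empirical law $P_n$ of $n$ samples from $P$, zero violation forces its mean to be at least $\max_i[\hat\psi_i-b_i]_+$. Averaged over $P_n$, a sequence of $T$ draws from $P_n$ has law $P^T$ conditionally on no index being drawn twice. A repeated index has probability at most $T^2/(2n)$, and the output lies in $[0,2]$.
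\end{pf}

\section{Applications}\label{sec:app}
We give two families for which $\nu$ depends on neither $d$ nor $N$. In both, Assumptions \ref{a:lip} and \ref{a:slater} are taken to hold. The bounds on $\Delta$ use the standard symmetrization and contraction inequalities \cite{lt}.

\subsection{Fairness over a Rich Class of Groups}
Let $\ell(x,\theta)\in[0,B]$ be a convex $G$-Lipschitz loss, and let $w_i(\theta)\in[0,1]$ be group memberships or reweightings of the population. The constraints
\begin{align*}
\E[w_i(\theta)\ell(x,\theta)]\le b_i,\qquad i=1,\dots,N,
\end{align*}
limit the loss borne by each group. At a fixed $x$, the loss is a bounded multiplier. With independent random signs $\varepsilon_a$, we therefore have
\begin{align*}
\Delta(n)\le2B\,\E\max_i\Big|\frac1n\sum_{a=1}^n\varepsilon_aw_i(\theta_a)\Big| .
\end{align*}
If the groups come from a class of VC dimension $V\ge1$, this gives $\nu=\cO(B\sqrt V)$. By Corollary~\ref{cor:hp}, for large $T$ the output of L-CSOA meets every group constraint with high probability, and its gap is $\tilde\cO(\Lambda(B\sqrt V+GD)/\sqrt T)$. The subgradient routine accesses the groups only by finding the worst one on a batch.

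\subsection{Dominance Constraints for Several Criteria}
Let $\ell(x,\theta)$ be a vector of convex losses that is $G$-Lipschitz in $x$ and has Euclidean norm at most $B$. Requiring every weighting of the criteria to be no riskier than a benchmark leads to constraints
\begin{align*}
\E\big[\ip{w_i,\ell(x,\theta)}-t_i\big]_+\le b_i,\qquad w_i\ge0,\quad\norm{w_i}\le1,\quad|t_i|\le B .
\end{align*}
These are not concave in the index $(w_i,t_i)$, and a fine grid of weights has size exponential in the number of criteria. Contraction removes the positive part and gives $\Delta(n)\le8B/\sqrt n$. The gap is thus $\tilde\cO(\Lambda(B+GD)/\sqrt T)$ for any dimension, any number of criteria, and any grid.

\section{Conclusion}\label{sec:conc}
For convex Lipschitz programs with a Slater margin, we determined the worst-case sample and oracle complexities in terms of the cost of checking one point, up to logarithmic factors. Arbitrarily many checkable constraints leave the rate $T^{-1/2}$ intact if samples can be reused. In a single pass, the best rates are $T^{-1/4}$ for nonsmooth problems and $T^{-2/5}$ for smooth ones.

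Three questions remain. We do not know whether the logarithmic factors are necessary. For smooth problems, we have not determined the rate for intermediate limits on reuse. Finally, the lower bound is a worst case over all checkable families, so faster single-pass methods may exist for special families such as those of Sec.~\ref{sec:app}.

\appendices
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The statement is invariant under rescaling the variable and the function values. We may therefore take $G=2$ and $D=3$, so that $\nu\ge6$, $\sigma\le1/2$, and $\Lambda=1+24/\sigma$. Set
\begin{align*}
\alpha=256\ups\le\sigma,\qquad q=\lfloor\nu^2/\alpha^2\rfloor\ge144,\qquad K=4^q .
\end{align*}
The number $m$ of levels is $m=1$ for the bound on $T$. For the bound on $Q$, it is
\begin{align}\label{m}
m=\max\Big\{1,\ \Big\lfloor\min\big\{\alpha^{-2},\sqrt{L/(128\alpha)}\big\}\Big\rfloor\Big\}.
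\end{align}
In both cases $m\le\alpha^{-2}\le q$. We will show that $T>q$, and that $Q\ge mq$ for the value \eqref{m}. This suffices, because $q$ is at least an absolute constant times $\nu^2/\ups^2$, and \eqref{m} is at least an absolute constant times $\cM(\ups)$.

\subsection{The Instances}
\textit{Directions.} Let $\tau=1/(64m^{3/2})$ and $p=\lceil32q/\tau^4\rceil$. Fix vectors $c_1,\dots,c_K\in\{\pm p^{-1/2}\}^p$ with $|\ip{c_j,c_{j'}}|\le\tau^2/2$ for $j\ne j'$. They exist because, by Hoeffding's inequality, random signs fail with probability at most $K^2e^{-p\tau^4/8}\le16^qe^{-4q}<1$.

An instance is specified by a path $k=(k_1,\dots,k_m)\in[K]^m$ and sign vectors $\zeta_1,\dots,\zeta_m\in\{\pm1\}^p$. Split $\Rn^{mp}$ into $m$ blocks. Let $v_{l,j}$ equal the entrywise product of $\zeta_l$ and $c_j$ in block $l$, and zero elsewhere. These are unit vectors. Those of different levels $l$ are orthogonal, and $\ip{v_{l,j},v_{l,j'}}=\ip{c_j,c_{j'}}$.

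For $\norm y\le1$ and each level $l$,
\begin{align}\label{list}
\#\{j:|\ip{v_{l,j},y}|>\tau\}\le b:=2/\tau^2=2^{13}m^3 .
\end{align}
Indeed, if $J\ge1$ indices qualify, a signed sum of their vectors has inner product greater than $J\tau$ with $y$, and squared norm at most $J+J^2\tau^2/2$. This forces $J<2/\tau^2$.

\textit{Samples.} A sample is an array of bits $\theta=(\theta_{l,j})$ with $l\le m$ and $j\le K$. The bits $\theta_{l,k_l}$ on the path always equal one. All other bits are independent and fair. We call $(\theta_{l,j})_{j\le K}$ the \emph{level-$l$ row} of the sample.

\textit{Constraints.} There is one constraint for each $i=(i_1,\dots,i_m)\in[K]^m$. Let $\dep(i)$ be the first level $l$ at which $i_l\ne k_l$, with $\dep(k)=m$. Define
\begin{align}\label{pieces}
\pi_{l,j}(y,\theta)=\alpha\Big(\theta_{l,j}-\sqrt m\,\ip{v_{l,j},y}-\frac{l}{16m}\Big),\qquad
\chi_i(y,\theta)=\max_{l\le\dep(i)}\pi_{l,i_l}(y,\theta).
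\end{align}
Each $\chi_i$ is convex in $y$, with Lipschitz constant $a:=\alpha\sqrt m\le1$. For such a function $\chi$, let
\begin{align*}
\tilde\chi(y)=\min_{y'}\Big\{\chi(y')+\frac{1}{2\rho}\norm{y'-y}^2\Big\},\qquad\rho=\frac{\tau}{2a}=\frac{1}{128\alpha m^2},
\end{align*}
be its Moreau envelope. The envelope is convex, $a$-Lipschitz, and $(1/\rho)$-smooth. The minimum is attained within distance $a\rho=\tau/2$ of $y$. Since $a^2\rho/2\le\alpha/256$,
\begin{align}\label{env}
\chi-\alpha/256\le\tilde\chi\le\chi .
\end{align}
The program has variable $x=(y,r)$ and is given by
\begin{align*}
\cX=\{y\in\Rn^{mp}:\norm y\le1\}\times[-1,1],\qquad f(x,\theta)=r,\qquad h_i(x,\theta)=\tilde\chi_i(y,\theta)-2\sigma r .
\end{align*}
Here $d=mp+1$ and $\log N=mq\log4$, both of which are polynomial in $q$.

\subsection{Verification of the Assumptions}
The diameter is $2\sqrt2\le3$ and all functions are $\sqrt2$-Lipschitz, so Assumption~\ref{a:lip} holds. If $m\ge2$, then $1/\rho\le L$ by \eqref{m}. If $m=1$, all functions are affine. Hence Assumption~\ref{a:smooth} holds.

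For Assumption~\ref{a:check}, observe that $\chi_i$ involves at most one random bit, the one at level $\dep(i)$. Raising that bit from zero to one increases $\chi_i$ everywhere by an amount in $[0,\alpha]$. The same is then true of $\tilde\chi_i$. So at a fixed $x$, the function $h_i(x,\cdot)$ is affine in a single bit, with slope in $[0,\alpha]$. The maximal inequality for $mK$ sub-Gaussian means gives
\begin{align*}
\Delta(n)\le\alpha\,\E\max_{l,j}|\hat\theta_{l,j}-\E\theta_{l,j}|\le\alpha\sqrt{\frac{\log(2mK)}{2n}}\le\alpha\sqrt{\frac qn}\le\frac{\nu}{\sqrt n},
\end{align*}
where we used $\log(2mK)\le\log(2q)+q\log4\le2q$.

Finally, let $y^\circ=m^{-1/2}\sum_lv_{l,k_l}$, a unit vector. Then $\pi_{l,k_l}(y^\circ,\theta)\le0$. For $j\ne k_l$ we have $\pi_{l,j}(y^\circ,\theta)\le\alpha\theta_{l,j}$, because $\tau^2/2\le1/(16m)$. Thus $\E\tilde\chi_i(y^\circ,\theta)\le\alpha/2$ for every $i$. The point $(y^\circ,1)$ verifies Assumption~\ref{a:slater}. The point $(y^\circ,\alpha/(4\sigma))$ is feasible, so
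\begin{align}\label{opt}
2\sigma F^\star\le\alpha/2 .
\end{align}

\subsection{Hiding the Later Levels}
Let $\chi_i^{(l)}$ be defined as in \eqref{pieces}, with the maximum restricted to levels at most $\min\{\dep(i),l\}$. The \emph{level-$l$ oracle} is the oracle \eqref{oracle} with $\chi_i^{(l)}$ in place of $\chi_i$. Its answers are determined by
\begin{align}\label{known}
k_1,\dots,k_{l-1},\qquad\zeta_1,\dots,\zeta_l,\qquad\text{and rows }1,\dots,l\text{ of the queried sample}.
\end{align}
The index $k_l$ is absent from this list, since $\min\{\dep(i),l\}$ does not depend on it. The level-$m$ oracle is the true oracle.

Call a point $x=(y,r)$ \emph{$l$-blind} if $|\ip{v_{l,k_l},y}|\le\tau$, and $|\ip{v_{l',j},y}|\le\tau$ for all $l'>l$ and all $j$.

\begin{lemma}\label{lem:mask}
At an $l$-blind point, the level-$l$ oracle and the true oracle give the same answer for every sample.
\end{lemma}
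\begin{pf}
If $\dep(i)\le l$, then $\chi_i=\chi_i^{(l)}$. Otherwise $i_l=k_l$, so $\chi_i^{(l)}$ contains the piece $\pi_{l,k_l}$, whose bit equals one. Note that $2\tau\sqrt m=1/(32m)$. For $\norm{y'-y}\le\tau$, $l'>l$, and any $j$, we therefore have
\begin{align*}
\pi_{l',j}(y',\theta)\le\alpha\Big(1+\frac1{32m}-\frac{l+1}{16m}\Big)=\alpha\Big(1-\frac1{32m}-\frac{l}{16m}\Big)\le\pi_{l,k_l}(y',\theta).
\end{align*}
Hence $\chi_i=\chi_i^{(l)}$ on the ball of radius $\tau$ around $y$. Their envelopes then agree on the ball of radius $\tau/2$, so they have the same value and gradient at $y$.
\end{pf}

\begin{lemma}\label{lem:blind}
Draw $k$ and $\zeta_1,\dots,\zeta_m$ independently and uniformly. Suppose that either $Q<mq$, or $m=1$ and $T\le q$. Then the output of the algorithm is $m$-blind with probability at least $7/8$.
\end{lemma}
\begin{pf}
Suppose first that $Q<mq$. By adding unused calls, assume that there are exactly $mq-1$ calls, and regard the output as point number $mq$. Divide the points into $m$ consecutive phases of $q$ points each. Consider a \emph{simulated} run, with the same samples and random seed, in which the calls of phase $l$ are answered by the level-$l$ oracle.

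If every point of each phase $l$ of the simulated run is $l$-blind, then Lemma~\ref{lem:mask} and induction on the calls show that the true run is identical to it. We bound the two ways in which this can fail.

\textit{Correlation with a later level.} By \eqref{known}, a simulated point of phase $l$ is independent of $\zeta_{l'}$ for $l'>l$. Hoeffding's inequality gives
\begin{align*}
\Pr\big(|\ip{v_{l',j},y}|>\tau\big)\le2e^{-p\tau^2/2}\le2e^{-4q}.
\end{align*}
A union bound over $mq$ points and $mK$ vectors gives a total of at most $2q^34^qe^{-4q}<1/16$.

\textit{Correlation with the current path vector.} Fix $l$. Condition on the seed, on all sign vectors, and on the path entries and sample rows of all levels other than $l$. The earlier phases are then fixed, and $k_l$ is still uniform. By \eqref{known}, phase $l$ is a deterministic decision tree that reads the level-$l$ rows of at most $q$ samples. The tree itself does not depend on $k_l$.

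A leaf $\mathsf v$ of the tree specifies the values of some $q'\le q$ distinct rows. If all bits were fair, it would be reached with probability $P_0(\mathsf v)=2^{-Kq'}$. Given $k_l=j$, it is reached with probability at most $2^{-(K-1)q'}\le2^qP_0(\mathsf v)$. The leaf also determines the $q$ points of the phase. Let $J(\mathsf v)$ be the set of $j$ such that $|\ip{v_{l,j},y}|>\tau$ at one of these points. Then $|J(\mathsf v)|\le qb$ by \eqref{list}, and
\begin{align}\label{guess}
\Pr\big(k_l\in J(\mathsf v)\big)\le\frac1K\sum_{\mathsf v}2^qP_0(\mathsf v)\,|J(\mathsf v)|\le qb\,2^{-q}.
\end{align}
Summing over the phases gives at most $2^{13}q^52^{-q}<1/16$. Together with the previous bound, this proves the first case.

Now suppose that $m=1$ and $T\le q$. The level-$1$ oracle is exact. However many calls are made, the output is a function of the seed, $\zeta_1$, and at most $q$ rows. The calculation \eqref{guess}, applied to the output alone, bounds the failure probability by $b\,2^{-q}<1/8$.
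\end{pf}

\subsection{Completing the Proof}
Consider the constraint indexed by the path $k$ itself. All its bits equal one, so $\tilde\chi_k$ does not depend on the sample. At an $m$-blind point, its level-$m$ piece and \eqref{env} give
\begin{align*}
\tilde\chi_k(y)\ge\alpha\Big(1-\frac1{64}-\frac1{16}-\frac1{256}\Big)\ge\frac{7\alpha}8 .
\end{align*}
At any point of $\cX$, orthonormality gives $\ip{v_{l,k_l},y}\le m^{-1/2}$ for some $l$. Hence $\tilde\chi_k(y)\ge-\alpha/16-\alpha/256\ge-\alpha/8$.

In either case of Lemma~\ref{lem:blind}, the output $\hat x=(\hat y,\hat r)$ therefore satisfies
\begin{align*}
\E\tilde\chi_k(\hat y)\ge\frac78\cdot\frac{7\alpha}8-\frac18\cdot\frac\alpha8=\frac{3\alpha}4
\end{align*}
on average over the instances, and hence on some fixed instance. On that instance, $H_k(\hat x)+2\sigma F(\hat x)=\tilde\chi_k(\hat y)$. With \eqref{opt}, this gives
\begin{align*}
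\E H_k(\hat x)+2\sigma\big(\E F(\hat x)-F^\star\big)\ge\frac\alpha4=64\ups .
\end{align*}
However, \eqref{accurate} bounds the left side by $(1+2\sigma\Lambda)\ups=(49+2\sigma)\ups\le50\ups$. This contradiction rules out both cases of Lemma~\ref{lem:blind}. Thus $T>q$ and $Q\ge mq$, as required.\hfill$\blacksquare$

\end{document}
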